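# CHANGES OF COORDINATES AND THE EULER INCLUSION IN DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Euler inclusion of nonsmooth optimal control depends on the coordinates. For Lipschitz differential inclusions the natural changes of coordinates are those with a Lipschitz Jacobian. We show that the dependence is complete: every nowhere vanishing absolutely continuous arc satisfying the maximum principle becomes an Euler adjoint arc after such a (time dependent) change. The principal result is an adjoint inclusion which does not depend on the coordinates. Together with the maximum principle and the limiting transversality condition, it is necessary for a $W^{1,1}$-local minimum for nonconvex, integrably sub-Lipschitz inclusions with arbitrary closed endpoint constraints. It amounts to the Euler inclusion in all Lipschitz moving frames, and it holds exactly when the derivative of the adjoint arc is a weak limit of normals taken along neighboring arcs. It implies the Euler inclusion in every coordinate system. The converse is true in dimension one and false in dimension two.

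## 1. Introduction

We study optimal trajectories $x_*(\cdot)$ of a differential inclusion

$$\dot x\in F(t,x).\tag{1.1}$$

The basic necessary condition provides an adjoint arc $p(\cdot)$ satisfying the Euler inclusion

$$\dot p\in\operatorname{conv}\{w:(w,p)\in N(\operatorname{Graph}F(t,\cdot),(x_*,\dot x_*))\},\tag{1.2}$$

where $N$ is the limiting normal cone, and the maximum principle

$$p\cdot\dot x_*=H(t,x_*,p),\qquad H(t,x,p)=\sup\{p\cdot v:v\in F(t,x)\}.\tag{1.3}$$

Inclusion (1.2) was obtained for convex valued $F$ by Smirnov [15] and Loewen and Rockafellar [10], and without convexity by Mordukhovich [11]. Ioffe [5] and Vinter and Zheng [17], building on [7], proved (1.2) and (1.3) jointly in the nonconvex case. For convex valued $F$, (1.2) implies the Hamiltonian inclusion

$$\dot p\in\operatorname{conv}\{w:(-w,\dot x_*)\in\partial H(t,x_*,p)\}\tag{1.4}$$

(see [5, 14]). Later work, notably by Clarke [4] and Ioffe [6], substantially weakened the hypotheses and kept the form of (1.2).

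A chief merit of the classical Euler–Lagrange and Hamiltonian equations is that they are the same in all coordinates. What is the situation with (1.2) and (1.4)? A substitution $y=\varphi(t,x)$ turns $F$ into $\varphi_t+\varphi_xF$, so the substitutions suited to the Lipschitz theory are those for which $\varphi_x$ is Lipschitz. They preserve the hypotheses of [5, Theorem 1], the local minima, the maximum principle and the transversality condition. They also occur implicitly in [5, §7.4], where $F(x)=C(x)S$ with a Lipschitz matrix $C$. When $C^{-1}$ is a Jacobian, this is a constant inclusion written in curvilinear coordinates; otherwise it is a constant inclusion in a moving frame.

We have not found this question in the literature on adjoint inclusions. Its analogue for Filippov geodesics of Lipschitz metrics is raised by Lange, Lytchak and Sämann [9, Remark 3.1].

Theorem 1 below shows that a change of coordinates can deprive (1.2) of all content. One can of course apply the known theorem in each coordinate system, but the multipliers then depend on the system. Theorem 3 gives more. Under the hypotheses of [5, Theorem 1], or those of [4], there is one adjoint arc which satisfies an inequality for the derivative of $p\cdot X$ for every Lipschitz vector field $X$. This is a nonsmooth version of Poincaré's equations in moving frames [12], and it is independent of the coordinates.

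Theorem 2 shows that these inequalities form a genuine differential inclusion, and explains its origin. In (1.2), the normals used at different moments may be taken at unrelated points near the trajectory. In the new condition they must be taken along arcs close to $x_*$ in $W^{1,1}$. Theorem 4 shows that frames are really needed. There is a nonoptimal trajectory in the plane which passes the Euler test in every coordinate system, with the same multipliers, and is rejected by the new condition.

The closest earlier results concern parametrized control systems. Sussmann [16] avoids the adjoint equation by using generalized differentials of the flow of a reference vector field. Rampazzo and Sussmann [13] introduced a set-valued Lie bracket of Lipschitz fields, and Angrisani and Rampazzo [2] obtained conditions involving it for control-affine systems with interior controls. We return to these brackets in §7.2. Among our tools, mollification of the data goes back to Warga [18], and the use of Ekeland's principle follows Clarke [3] and Ioffe [5]. The function $V$ of §5.2 is a variant of the width functions of Alberti, Csörnyei and Preiss [1].

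Section 2 contains the statements and Section 3 the transformation rules. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. Section 7 completes the proof of Theorem 4 and gives applications to control systems and geodesics.

## 2. Statements of the main theorems

We write $B$ for the closed unit ball and $B(x,\alpha)=x+\alpha B$. An *arc* is an element of $W^{1,1}=W^{1,1}([0,1],\mathbb R^n)$, with the norm $\|x\|_{1,1}=|x(0)|+\int_0^1|\dot x|\,dt$. The symbols $N_F,\partial_F$ denote Fréchet normals and subgradients, and $N,\partial$ the limiting ones. The problem is

$$\text{minimize } l(x(0),x(1))\quad\text{s.t.}\quad \dot x\in F(t,x),\quad (x(0),x(1))\in S.\tag{P}$$

We fix an admissible arc $x_*$ and use the following hypotheses.

- **(H₁)** $l$ is Lipschitz near $(x_*(0),x_*(1))$, and $S$ is closed.
- **(H₂)** The graph of $F$ is Lebesgue–Borel measurable, and $\operatorname{Graph}F(t,\cdot)$ is closed for a.e. $t$.
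- **(H₃)** There are $\varepsilon>0$, $\gamma\in(0,1)$ and positive summable $r,k$ such that, for a.e. $t$ and all $x,x'\in B(x_*(t),\varepsilon)$,
$$F(t,x)\cap B(\dot x_*(t),r(t))\subset F(t,x')+k(t)|x-x'|B,\qquad F(t,x)\cap B(\dot x_*(t),\gamma r(t))\ne\emptyset.$$
- **(H₄)** There are $\varepsilon,\beta>0$ and a summable $k\ge0$ such that, for a.e. $t$, all $x,x'\in B(x_*(t),\varepsilon)$ and all $R\geq0$,
$$F(t,x)\cap B(\dot x_*(t),R)\subset F(t,x')+(k(t)+\beta R)|x-x'|B.$$

Here (H₃) consists of the pseudo-Lipschitz and tempered growth conditions of [4], and (H₄) is the integrable sub-Lipschitz condition used in [5, Theorem 1]. Observe that (H₄) implies (H₃) with $r=i+k$ for every $i=1,2,\dots$ (take $\varepsilon\le\gamma=1/2$ and enlarge the Lipschitz constant).

We shall need the transversality condition

$$(p(0),-p(1))\in\lambda\,\partial l(x_*(0),x_*(1))+N(S,(x_*(0),x_*(1)))\tag{2.1}$$

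and the maximum principle of radius $r$:

$$p(t)\cdot(v-\dot x_*(t))\le0\quad\text{if } v\in F(t,x_*(t)),\ |v-\dot x_*(t)|<r(t),\quad\text{a.e.}\tag{2.2}$$

A map $u$ defined on a tube $\{|x-x_*(t)|\le\sigma\}$ is *of class* $\Lambda$ if there are a constant $c$ and a summable $m$ such that

$$|u(t,x)-u(s,y)|\le c|x-y|+\int_s^tm\qquad(s\le t).$$

A *field* is an $\mathbb R^n$-valued map of class $\Lambda$. A *frame* is a matrix $C$ of class $\Lambda$ which is invertible along $x_*$. A *chart* is a map $\varphi$ of class $\Lambda$, continuously differentiable in $x$, such that $\varphi_x$ is a frame. Given a chart, we set

$$F^\varphi(t,\varphi(t,x))=\varphi_t(t,x)+\varphi_x(t,x)F(t,x),\qquad x_*^\varphi=\varphi(t,x_*),\qquad p^\varphi=\varphi_x(t,x_*)^{-T}p.$$

We say that $p$ satisfies a condition *in the chart* $\varphi$ if $(F^\varphi,x_*^\varphi,p^\varphi)$ satisfies it.

**Theorem 1.** *Assume (H₂), (H₃), and let $m\geq 0$ be summable. There is a chart with $\varphi(t,x_*(t))\equiv x_*(t)$ and $\varphi_x(t,x_*(t))\equiv I$ in which the Euler inclusion is satisfied by every arc $p$ obeying (2.2) and $|\dot p|\le m|p|$.*

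This chart changes neither (1.3) nor (2.1). So if any nowhere vanishing arc satisfies these two conditions, then $x_*$ is an extremal in some chart.

For a field $X$ we define

$$D_X(t,p)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,sup}_{|x-x_*(t)|<\delta}\ \sup\big\{w\cdot X(t,x)+q\cdot(X_t(t,x)+X_x(t,x)v)\big\}.$$

The inner supremum is over all $v,w,q$ with

$$(w,q)\in N_F(\operatorname{Graph}F(t,\cdot),(x,v)),\qquad|v-\dot x_*(t)|<\delta,\qquad|q-p|<\delta,$$

and $\sup\emptyset=-\infty$. We call $p$ a **covariant adjoint arc** if, for every field $X$,

$$\frac d{dt}\big(p(t)\cdot X(t,x_*(t))\big)\le D_X(t,p(t))\quad\text{a.e.}\tag{2.3}$$

For constant fields these inequalities are equivalent to (1.2), by Lemma 1 below. For the fields $Ce$, $e\in\mathbb R^n$, they express the Euler inclusion in the frame $C$.

**Theorem 2.** *Assume (H₂), (H₃). There is a set-valued map $K(t,p)$, depending only on $F$ and $x_*$, which has closed graph in $p$ and compact convex (possibly empty) values contained in the right-hand side of (1.2), such that the following are equivalent for an arc $p$:*

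*(a) $p$ is a covariant adjoint arc;*

*(a′) (2.3) holds for $X=Ce$, for every frame $C$ and every $e\in\mathbb R^n$;*

*(b) $\dot p(t)\in K(t,p(t))$ a.e.;*

*(c) for every null set $Z\subset[0,1]\times\mathbb R^n$ there are arcs $x_j\to x_*$ in $W^{1,1}$, measurable $v_j\to\dot x_*$ and $q_j\to p$ in measure, and $w_j\to\dot p$ weakly in $L^1$, such that*

$$(t,x_j(t))\notin Z,\qquad (w_j(t),q_j(t))\in N_F(\operatorname{Graph}F(t,\cdot),(x_j(t),v_j(t)))$$

*for all $t$ outside sets whose measures tend to zero.*

**Theorem 3.** *Assume (H₁)–(H₃), and let $x_*$ be a local minimum of (P) in $W^{1,1}$. Then there are $\lambda\ge0$ and a covariant adjoint arc $p$, not both zero, satisfying (2.1) and (2.2).*

*If (H₃) holds for an increasing sequence of radii $r_i$, with $\varepsilon,\gamma,k$ depending on $i$, then one pair $(\lambda,p)$ serves for all $i$. In particular, under (H₄) the maximum principle (1.3) holds.*

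**Theorem 4.** *Assume (H₂), (H₃).*

*(a) The property of being a covariant adjoint arc does not depend on the chart. Such an arc satisfies (1.2) in every chart. If $F$ is convex valued and satisfies (H₄), it also satisfies (1.4) in every chart.*

*(b) If $n=1$, an arc satisfying (1.2) in every chart is a covariant adjoint arc.*

*(c) For $n=2$ there is a problem (P), with $F$ single-valued and Lipschitz in $(t,x)$, $l$ linear and $S=\mathbb R^4$, and a trajectory with the following property. One pair $(1,p)$ satisfies (1.2), (1.3) and (2.1) in every chart, but no nonzero pair $(\lambda,p)$ with a covariant $p$ satisfies (2.1).*

We do not consider state constraints. The following question is also left open.

**Problem.** For $n\ge2$, is there a description in the spirit of Theorem 2(c) of the arcs which satisfy (1.2) in every chart?

## 3. The apparatus: fields, charts and normals

### 3.1. Conventions

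The translation $x\mapsto x-x_*(t)$ preserves all the hypotheses and definitions. We therefore assume that $x_*=0$, until §7.2.

A map $u$ of class $\Lambda$ is Lipschitz in the variables $\int_0^t(1+m)$ and $x$. Hence it is differentiable a.e., with $|u_x|\le c$ and $|u_t|\le m$. For any arc $y$ in the tube, $u(t,y(t))$ is absolutely continuous, with derivative bounded by $m+c|\dot y|$.

Let $\varphi$ be a chart. Then $\varphi(t,\cdot)-\varphi(s,\cdot)$ has Lipschitz constant $\int_s^tm$ for some summable $m$. So for a.e. $t$ the derivative $\varphi_t(t,x)$ exists for all $x$ and is $m(t)$-Lipschitz in $x$. Since distributional derivatives commute, $\partial_x\varphi_t=\partial_t\varphi_x$ and $\varphi_{xx}$ is symmetric, almost everywhere. On a smaller tube, the inverse of a chart is a chart.

After a change on a null set of $t$, the data may be taken to be Borel. The relation $(w,q)\in N_F(\operatorname{Graph}F(t,\cdot),(x,v))$ is then Borel as well, as one sees by testing it on a Castaing representation of the graph. Thus the suprema used below are universally measurable, and the von Neumann selection theorem applies.

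Testing a normal against the increment $x'-x=sw$, $s\downarrow0$, we get from (H₃)

$$|w|\le k(t)|q|\quad\text{if }(w,q)\in N_F(\operatorname{Graph}F(t,\cdot),(x,v)),\ |x|<\varepsilon,\ |v|<r(t).\tag{3.1}$$

Hence (1.2) implies $|\dot p|\le k|p|$. A solution of (1.2) therefore vanishes either nowhere or identically.

### 3.2. Normals at almost every point

**Lemma 1.** *Let $\Phi$ have closed graph and be pseudo-Lipschitz near $(\bar x,\bar v)\in\operatorname{Graph}\Phi$.*

*(i) Suppose that $q\cdot(v-\bar v)\le c|v-\bar v|^2$ for $v\in\Phi(\bar x)$ near $\bar v$. Then for a.e. $x$ near $\bar x$ there is a Fréchet normal $(w(x),q(x))$ to the graph at a point $(x,v(x))$, where $(v(x),q(x))\to(\bar v,q)$ as $x\to\bar x$.*

*(ii) If $(w,q)$ is a proximal normal to the graph at $(\bar x,\bar v)$, these normals can be chosen so that $\operatorname{ess\,lim\,sup}_{x\to\bar x}w(x)\cdot e\ge w\cdot e$ for every $e$.*

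*Consequently, for a constant field $e$,*

$$D_e(t,p)=\sup\{w\cdot e:(w,p)\in N(\operatorname{Graph}F(t,\cdot),(0,0))\}.$$

*Proof.* For a small $\sigma>0$ put

$$h(x)=\max\{q\cdot(v-\bar v)-(c+1)|v-\bar v|^2:\ v\in\Phi(x),\ |v-\bar v|\le\sigma\}.$$

At $\bar x$ the only maximizer is $\bar v$, so maximizers $v(x)$ tend to $\bar v$ as $x\to\bar x$. By the pseudo-Lipschitz property, $h$ is Lipschitz near $\bar x$. At a point of differentiability of $h$, the vector

$$\big(-\nabla h(x),\ q-2(c+1)(v(x)-\bar v)\big)$$

is a Fréchet normal at $(x,v(x))$. This proves (i).

In case (ii), for a suitable $c$ we have $h(x)\le-w\cdot(x-\bar x)+c|x-\bar x|^2$ and $h(\bar x)=0$. This is incompatible with $-\nabla h\cdot e\le w\cdot e-\eta$ a.e. near $\bar x$, for any $\eta>0$.

In the last formula, the inequality $\le$ follows from (3.1). The opposite inequality follows from (ii), since limiting normals are limits of proximal normals. ∎

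### 3.3. Proof of Theorem 4(a)

The map $\Psi_t(x,v)=(\varphi,\varphi_t+\varphi_xv)$ is locally bi-Lipschitz and carries $\operatorname{Graph}F(t,\cdot)$ onto $\operatorname{Graph}F^\varphi(t,\cdot)$. For a.e. $(t,x)$ it is differentiable at $(x,v)$ for all $v$, with invertible derivative. At such points it transforms Fréchet normals by the inverse transpose of $D\Psi_t$. In particular $q=\varphi_x^Tq^\varphi$.

Define $X^\varphi$ by $X^\varphi(t,\varphi(t,x))=\varphi_xX$. This is a one-to-one correspondence between germs of fields. Differentiating the definition in the direction $(1,v)$ and using the symmetry of second derivatives, we get for a.e. $(t,x)$

$$D\Psi_t(x,v)\,(X,\ X_t+X_xv)=(X^\varphi,\ X^\varphi_t+X^\varphi_yv^\varphi),\qquad v^\varphi=\varphi_t+\varphi_xv.$$

The expression under the supremum in $D_X$ is therefore unchanged. So are null sets, the convergence of $(x,v,q)$, and $p\cdot X$. Thus (2.3) is invariant. Taking $X^\varphi$ constant and applying Lemma 1, we get (1.2) in the chart.

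Finally, (H₄) is preserved by charts. Indeed, we may assume $\varphi(t,0)=0$. Then $|v^\varphi|\le R$ implies $|v|\le c(R+m)$, and

$$|v^\varphi-v'^\varphi|\le(m+c|v|)|x-x'|+c|v-v'|$$

for $v\in F(t,x)$ and $v'\in F(t,x')$. For convex valued maps with this property, (1.2) implies (1.4) by [5, Theorem 2]. ∎

### 3.4. Scalar form of the conditions

Fix an arc $p$, and let $0<\delta<\min\{1,\varepsilon\}$. Let $W_\delta(t,x)$ be the set of $w$ such that $(w,q)\in N_F(\operatorname{Graph}F(t,\cdot),(x,v))$ for some $v,q$ with $|v|<\delta r(t)$ and $|q-p(t)|<\delta$. Put

$$a_\delta(t,x,e)=\sup\{w\cdot e:w\in W_\delta(t,x)\}.$$

By (3.1), the elements of $W_\delta(t,x)$ have norm at most $\bar k(t)=k(t)(|p(t)|+1)$ when $|x|<\varepsilon$.

Given a field $X$, put $e(t)=X(t,0)$ and $u(t,x)=p(t)\cdot(X(t,x)-e(t))$. Then

$$w\cdot X+q\cdot(X_t+X_xv)-p\cdot\dot e=w\cdot e+u_t+\big[(w-\dot p)\cdot(X-e)+(q-p)\cdot X_t+q\cdot X_xv\big].$$

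For fixed $t$ the bracket tends to zero with $\delta$. So (2.3) is equivalent to

$$\dot p(t)\cdot e(t)\le\lim_{\delta\downarrow0}\operatorname*{ess\,sup}_{|x|<\delta}\big[a_\delta(t,x,e(t))+u_t(t,x)\big].\tag{3.2}$$

Suppose $p$ vanishes nowhere. Then every unit vector $e$ and every $u$ of class $\Lambda$ with $u(t,0)=0$ arise in this way, from

$$X=Ce,\qquad C=I+u\,|p|^{-2}\,p\,e^T.\tag{3.3}$$

Now let $\varphi$ be a chart, and put

$$\psi=\varphi_x(t,0)^{-1}\varphi,\qquad s(t,x)=p(t)\cdot(\psi(t,x)-x).$$

Then $s_x$ is of class $\Lambda$ and $s_x(t,0)=0$. By §3.3 and Lemma 1, the Euler inclusion in the chart $\varphi$ is equivalent to (2.3) for the fields $X=\psi_x^{-1}e$, since these fields depend only on $t$ in the chart. For them $X_t=-\psi_{xt}e+o(1)$ as $x\to0$. Hence *$p$ satisfies (1.2) in the chart $\varphi$ if and only if, for all $e$,*

$$\dot p(t)\cdot e\le\lim_{\delta\downarrow0}\operatorname*{ess\,sup}_{|x|<\delta}\big[a_\delta(t,x,e)-\partial_t\partial_es(t,x)\big]\quad\text{a.e.}\tag{3.4}$$

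By continuity and homogeneity in $e$, it is enough to check a countable dense set of unit vectors.

## 4. Proof of Theorem 1

Choose a smooth $g:\mathbb R^n\to\mathbb R^n$, supported in $\{1<|\xi|<2\}$, whose Jacobian equals each of the matrices $\pm nE_{ab}$ on some open set. Here $E_{ab}$ are the matrix units. Thus for any $p,e$, each of the two functions $\pm p\cdot g'(\xi)e$ is at least $|p||e|$ on an open set. Put

$$M=2(k+m),\qquad\tau(t)=\int_0^tM,\qquad \varphi(t,x)=x+\sum_{j\ge1}4^{-j}g(2^jx)\sin(2^j\tau(t)).$$

The terms have disjoint supports. Their second derivatives in $x$ are uniformly bounded, and their mixed derivatives are bounded by a multiple of $M(t)$. So $\varphi$ is a chart, with $\varphi(t,0)=0$ and $\varphi_x(t,0)=I$.

On the $j$th annulus,

$$-\partial_t\partial_es(t,x)=-M(t)\cos(2^j\tau(t))\;p(t)\cdot g'(2^jx)e+o(1)\qquad(j\to\infty).$$

If $|\cos\theta|<1/2$, then $|\cos2\theta|>1/2$. Hence $|\cos2^j\tau(t)|\ge1/2$ for infinitely many $j$. It follows that $-\partial_t\partial_es$ has essential upper limit at least $M|p||e|/2$ as $x\to0$.

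By (2.2) and Lemma 1(i), $W_\delta(t,x)\neq\emptyset$ for a.e. $x$ near $0$. At these points $a_\delta\ge-k(|p|+\delta)|e|$ by (3.1). The right-hand side of (3.4) is therefore at least

$$(M/2-k)|p||e|=m|p||e|\ge\dot p\cdot e.\qquad∎$$

## 5. Normals along arcs. Proof of Theorem 2

### 5.1. The map $K$

For a field $X$, let $E_X(t)$ be the set of pairs $(p,w)$ such that

$$w\cdot X(t,0)+p\cdot\tfrac d{dt}X(t,0)\le D_X(t,p).$$

Since $D_X(t,\cdot)$ is upper semicontinuous, this set is closed. It is convex in $w$ and depends measurably on $t$.

For a countable family of fields, let $E(t)$ be the intersection of the corresponding sets. For each closed rational ball $U\subset\mathbb R^{2n}$, the measure of $\{t:E(t)\cap U=\emptyset\}$ attains a maximum over all countable families: take the union of a maximizing sequence. Fix a countable family which contains a maximizing family for each $U$, and also all rational constant fields.

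For this family, $E(t)\subset E_X(t)$ a.e., for every $X$. Otherwise some $U$ would meet $E(t)$ and miss $E_X(t)$ on a set of positive measure, contrary to maximality. Put $K(t,p)=\{w:(p,w)\in E(t)\}$. Then (a)⇔(b), and the other properties of $K$ follow from Lemma 1 and (3.1).

The standard closure theorem for convex valued inclusions now gives:

**Corollary 1.** *The covariant adjoint arcs with $\|p\|_\infty\le1$ form a compact set in the uniform norm.*

### 5.2. From frames to arcs

Given a null set $Z$, which we may take to be Borel, and a unit vector $e$, put

$$\hat a_\delta(t,x)=\begin{cases}a_\delta(t,x,e),&(t,x)\notin Z\text{ and }W_\delta(t,x)\ne\emptyset,\\-1/\delta,&\text{otherwise.}\end{cases}$$

Then $|\hat a_\delta|\le\mu:=\bar k+1/\delta$ for $|x|\le\delta$. Consider the following auxiliary condition.

**(d)** *For all $Z,e,\delta$ and every interval $J=[t_0,t_1]$,*

$$\sup\Big\{\int_J\hat a_\delta(t,y(t))\,dt:\ \|y\|_{1,1}<\delta\Big\}\ge(p(t_1)-p(t_0))\cdot e.$$

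Clearly (a)⇒(a′). We shall prove (a′)⇒(d)⇒(c)⇒(a).

Assume (a′). Then (1.2) holds. If $p\equiv0$, then $0\in W_\delta(t,z)$ whenever $k(t)|z|<\delta r(t)$. In this case (d) follows by using constant arcs $z\to0$ for which $(t,z)\notin Z$ a.e.

Otherwise $p$ vanishes nowhere. For a large constant $L$, $t\in J$ and $|x|\le\delta$, define

$$V(t,x)=\sup\Big\{\int_{t_0}^t\big(\hat a_\delta(\tau,y)-L|\dot y|\big)\,d\tau:\ y:[t_0,t]\to\delta B\text{ absolutely continuous},\ y(t)=x\Big\}.$$

Thus $V(t_0,\cdot)=0$. Outside $J$ we extend $V$ as a constant in $t$.

Replacing a short final piece of $y$ by a segment ending at $x'$ shows that $V(t,\cdot)$ is $L$-Lipschitz. Using this fact for the upper bound, and a constant continuation of $y$ for the lower bound, we get

$$\int_t^{t'}\hat a_\delta(\tau,x)\,d\tau\le V(t',x)-V(t,x)\le\int_t^{t'}\mu\qquad(t<t'\text{ in }J).$$

So $V$ is of class $\Lambda$, and $V_t\ge\hat a_\delta\ge a_\delta$ a.e. on $J\times\delta B$.

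By (3.3), we can apply (3.2) with $u(t,x)=V(t,0)-V(t,x)$. This gives $\dot p\cdot e\le\frac d{dt}V(t,0)$ a.e. on $J$. Hence

$$V(t_1,0)\ge(p(t_1)-p(t_0))\cdot e.$$

Take a nearly optimal $y$ for $V(t_1,0)$ and extend it by constants. It ends at $0$, and

$$L\int|\dot y|\le\int\mu+2\|p\|_\infty+1.$$

So $\|y\|_{1,1}<\delta$ if $L$ is large. This proves (d).

### 5.3. Proof that (d) implies (c)

Fix $Z$. Let $\mathcal W(J)$ be the set of weak limits in $L^1(J)$ of sequences $w_j$ with $|w_j|\le\bar k$ for which the other requirements of (c) are met on $J$. The set $\{|w|\le\bar k\}$ is weakly compact and metrizable. By a diagonal argument, $\mathcal W(J)$ is weakly compact.

These sets can be patched together. Suppose that $J$ is divided into intervals $J_1,\dots,J_N$, and that $w^i\in\mathcal W(J_i)$ is produced by arcs $x^i_j$. Take piecewise linear partitions of unity $\theta^i_j$, of variation at most $2$, which coincide on $J$ with the indicators of the $J_i$ outside a set of measure $1/j$. Then $x_j=\sum_i\theta_j^ix_j^i$ tends to $0$ in $W^{1,1}$. Hence the function equal to $w^i$ on $J_i$ belongs to $\mathcal W(J)$.

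Alternating rapidly between two elements and passing to the weak limit, we see that $\mathcal W(J)$ is convex.

Now apply (d) with $\delta=1/j$, and choose arcs $x_j$ within $1/j$ of the supremum. The set on which $\hat a_{1/j}(t,x_j(t))$ is given by the second line of its definition has measure $O(1/j)$. Outside this set, select $w_j(t)\in W_{1/j}(t,x_j(t))$ with $w_j\cdot e\ge a_{1/j}-1/j$, along with the corresponding $v_j,q_j$. On the set itself put $w_j=0$. A weak cluster point $w\in\mathcal W(J)$ satisfies

$$\int_Jw\cdot e\ge(p(t_1)-p(t_0))\cdot e.$$

Since $e$ is arbitrary, the compact convex set $\{\int_Jw:w\in\mathcal W(J)\}$ contains $p(t_1)-p(t_0)$.

By patching, for each $N$ some element of $\mathcal W([0,1])$ has the same integrals as $\dot p$ over the dyadic intervals of length $2^{-N}$. Any weak cluster point of these elements equals $\dot p$. Thus $\dot p\in\mathcal W([0,1])$, which gives (c).

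### 5.4. Proof that (c) implies (a)

Fix $X$, define $e(t)$ and $u$ as in §3.4, and let $d_\delta(t)$ be the essential supremum in (3.2). Let $Z$ consist of the points where $u$ is not differentiable, and of those where $|x|<\delta$ and $a_\delta+u_t>d_\delta(t)$ for some rational $\delta$. This is a null set. Take the sequences given by (c), and put

$$g_j=w_j\cdot e+\frac d{dt}u(t,x_j(t)).$$

The functions $u(t,x_j(t))$ tend to zero uniformly and have uniformly integrable derivatives. So $g_j\to\dot p\cdot e$ weakly in $L^1$.

For each rational $\delta$ we have $g_j\le d_\delta+c|\dot x_j|$ outside sets of measure tending to zero, where $c$ is the Lipschitz constant of $u$ in $x$. By uniform integrability, $\dot p\cdot e\le\max\{d_\delta,-N\}$ a.e., for every $N$. This gives (3.2) and completes the proof. ∎

## 6. Proof of Theorem 3

We shall use the following maximum principle ([5, Theorem 5], which refines [8]). Let $\mathcal F$ be a family of Carathéodory vector fields on a tube, each with a summable Lipschitz constant in $x$. Suppose that $\mathcal F$ is *decomposable*, that is, closed under switching between two members on a measurable set of $t$. Assume (H₁), and let $\hat x$, with field $\hat f$, solve (P) over the trajectories of $\mathcal F$. Then there is a nonzero pair $(\lambda,p)$, $\lambda\geq 0$, satisfying (2.1) at $\hat x$ and such that

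$$-\dot p\in\operatorname{conv}\partial_x(p\cdot\hat f)(t,\hat x),\qquad p\cdot f(t,\hat x)\le p\cdot\hat f(t,\hat x)\quad\text{a.e., for each } f\in\mathcal F.$$

We apply it only to fields that are smooth in $x$.

### 6.1. A penalty function

Assume $l(0,0)=0$. Fix $\gamma'\in(\gamma,1)$, and put $c=2/(1-\gamma')$ and $\kappa=(1+c)k$. For $|x|\le\varepsilon$ define

$$G(t,x,v)=\min\{|v-v'|+c(|v'|-\gamma'r(t))^+:\ v'\in F(t,x)\}.$$

Every minimizer satisfies $|v'|<r$. Indeed, take $v_0\in F(t,x)$ with $|v_0|\le\gamma r$. If $|v'|\ge r$, then

$$c(|v'|-\gamma'r)\ge2|v'|>|v'-v_0|,$$

so $v_0$ gives a smaller value. By (H₃), $G$ is therefore $\kappa(t)$-Lipschitz in $x$. It is also $1$-Lipschitz in $v$, and $G(t,0,0)=0$.

We shall need the following fact.

**(N)** *Suppose that $|x|<\varepsilon$, $2|v|+\kappa|x|<\gamma'r$, and $(w,q)\in\partial_FG(t,\cdot,\cdot)(x,v)$. Then $(w,q)$ is a Fréchet normal to $\operatorname{Graph}F(t,\cdot)$ at a point $(x,v')$ with $|v'|\le2|v|+\kappa|x|$.*

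To see this, let $v'$ be a minimizer. Then $|v-v'|\le G(t,x,v)\le|v|+\kappa|x|$, so the penalty term vanishes near $v'$. Hence $G(t,x'',v''+v-v')\le G(t,x,v)$ for all points $(x'',v'')$ of the graph near $(x,v')$. This gives (N).

Choose $\varepsilon_0<\varepsilon/2$ such that $x_*$ is optimal in the ball $\|x\|_{1,1}\le\varepsilon_0$ and $l$ is Lipschitz near the endpoints of its elements. Put

$$l_j=(l+j^{-2})^++\operatorname{dist}(\cdot,S),\qquad \Phi_j(x)=l_j(x(0),x(1))+\int_0^1G(t,x,\dot x)\,dt.$$

We have $\Phi_j\ge0$ and $\Phi_j(0)=j^{-2}$. For large $j$, Ekeland's principle gives an arc $x_j$ with $\|x_j\|_{1,1}\le1/j<\varepsilon_0/2$ such that

$$\Phi_j(x)+j^{-1}\|x-x_j\|_{1,1}\ge\Phi_j(x_j)\quad\text{if }\|x\|_{1,1}\le\varepsilon_0.\tag{6.1}$$

Write $z_j=(x_j(0),x_j(1))$. Since $x_*$ is optimal, at least one of the following holds:

$$l(z_j)+j^{-2}>0;\qquad z_j\notin S;\qquad\dot x_j\notin F(t,x_j)\text{ on a set of positive measure}.\tag{6.2}$$

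### 6.2. Averaged feedbacks

Fix $j$ and put $R(t)=r(t)+|\dot x_j(t)|$. For $0<\sigma<\varepsilon/4$, let $\omega_\sigma$ be a smooth probability density supported in $\sigma B$.

A *feedback* is a measurable family $\nu_{t,z}$, $z\in\varepsilon B$, of probability measures on $R(t)B$. For a function $f(t,z,y)$ we write

$$\langle f\rangle(t,x)=\iint f(t,z,y)\,d\nu_{t,z}(y)\,\omega_\sigma(z-x)\,dz.$$

This expression is smooth in $x$, however irregular the feedback is. Put $\theta(y)=(|y|^2+\sigma^2)^{1/2}$, and consider the problem of minimizing

$$\mathcal I(x,\nu)=l_j(x(0),x(1))+\tfrac2j|x(0)-x_j(0)|+\int_0^1\big\langle G(t,z,\dot x_j+y)+\tfrac2j\theta(y)\big\rangle(t,x(t))\,dt$$

subject to

$$\dot x=\dot x_j+\langle y\rangle(t,x),\qquad\Delta:=|x(0)-x_j(0)|+\int_0^1\langle|y|\rangle(t,x(t))\,dt\le\varepsilon_0/2.$$

Note that $\|x-x_j\|_{1,1}\le\Delta$.

After the rescaling $y=R(t)\xi$, the feedbacks form a weak* compact subset of the dual of $L^1([0,1]\times\varepsilon B;C(B))$. The admissible arcs are bounded and equicontinuous. All the integrals are continuous under uniform convergence of $x$ and weak* convergence of $\nu$. So a solution $(x^\sigma,\nu^\sigma)$ exists.

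We claim that every admissible pair satisfies

$$\mathcal I(x,\nu)\ge\Phi_j(x_j)+\Delta/j-\sigma\int\kappa.\tag{6.3}$$

The measures $\pi_t=\int\nu_{t,z}\,\omega_\sigma(z-x(t))\,dz$ form a relaxed control. Approximate it, in the usual weak sense, by ordinary controls $y_i(t)\in R(t)B$. The arcs

$$x^i(t)=x(0)+\int_0^t(\dot x_j+y_i)$$

converge uniformly to $x$, and $\|x^i-x_j\|_{1,1}\to\Delta$. Moreover,

$$\lim_i\int G(t,x^i,\dot x^i)\,dt=\iint G(t,x,\dot x_j+y)\,d\pi_t\,dt\le\int\langle G\rangle\,dt+\sigma\int\kappa.$$

Now (6.3) follows from (6.1) applied to $x^i$.

On the other hand, the pair consisting of $x_j$ and the Dirac feedback at $y=0$ has cost at most $\Phi_j(x_j)+\sigma\int\kappa+2\sigma/j$. Comparison with (6.3) shows that the solutions satisfy

$$\Delta\to0\quad\text{as }\sigma\to0.\tag{6.4}$$

In particular, the constraint on $\Delta$ is inactive for small $\sigma$.

Apply the maximum principle, with the two integrals as additional state variables. The terminal point is locally free, so the cost multiplier can be taken to be $1$. We obtain an arc $p^\sigma$ with

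$$(p^\sigma(0),-p^\sigma(1))\in\partial l_j(x^\sigma(0),x^\sigma(1))+\tfrac2jB.\tag{6.5}$$

Put

$$\Gamma(t,z,y)=p^\sigma(t)\cdot y-G(t,z,\dot x_j(t)+y)-\tfrac2j\theta(y),\qquad h(t,z)=\max_{|y|\le R(t)}\Gamma(t,z,y).$$

Compare $\nu^\sigma$ with a measurable selection of maximizers. It follows that $\nu^\sigma_{t,z}$ is concentrated on the maximizers of $\Gamma(t,z,\cdot)$ for a.e. $(t,z)$ with $\omega_\sigma(z-x^\sigma(t))>0$.

The function $h$ is $\kappa$-Lipschitz in $z$, and $\nabla\omega_\sigma=0$ wherever $\omega_\sigma=0$. After an integration by parts, the adjoint equation becomes

$$\dot p^\sigma(t)=-\int h_z(t,x^\sigma(t)+\zeta)\,\omega_\sigma(\zeta)\,d\zeta.\tag{6.6}$$

Thus $|\dot p^\sigma|\le\kappa$.

Finally, suppose that $h(t,\cdot)$ is differentiable at $z$ and that $y$ is a maximizer with $|y|<R(t)$. The nonnegative function $h-\Gamma$ vanishes at $(z,y)$, and so

$$\big(-h_z,\ p^\sigma-\tfrac2j\nabla\theta(y)\big)\in\partial_FG(t,\cdot,\cdot)(z,\dot x_j+y).\tag{6.7}$$

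### 6.3. The multipliers

Along a sequence $\sigma\to0$, the arcs $p^\sigma$ converge uniformly to an arc $p_j$, and $\langle|y|\rangle\to0$ a.e. by (6.4). Passing to the limit in the maximum condition, we get

$$p_j\cdot y\le G(t,x_j,\dot x_j+y)-G(t,x_j,\dot x_j)+\tfrac2j|y|\quad\text{for }|y|\le R(t),\text{ a.e.}\tag{6.8}$$

By (6.5) and the calculus of limiting subgradients,

$$(p_j(0),-p_j(1))\in\lambda_j\partial l(z_j)+\partial\operatorname{dist}(\cdot,S)(z_j)+\tfrac2jB,\qquad 0\le\lambda_j\le1.\tag{6.9}$$

Consider the three cases of (6.2).

- In the first case, $\lambda_j=1$.
- In the second case, the subgradient of the distance in (6.9) is a unit vector.
- In the third case, take $y=v'-\dot x_j(t)\ne0$ in (6.8), where $v'$ is a minimizer for $G(t,x_j,\dot x_j)$. Since $G(t,x_j,v')\le G(t,x_j,\dot x_j)-|y|$, we get $|p_j(t)|\ge1-2/j$.

So $\lambda_j+\|p_j\|_\infty$ is bounded away from zero. The arcs $p_j$ are bounded and $|\dot p_j|\le\kappa$. Passing to a subsequence, we may assume that $(\lambda_j,p_j)$ converges uniformly to a nonzero pair $(\lambda,p)$, and that $\dot x_j\to0$ a.e.

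Now (6.9) gives (2.1). From (6.8) we get $p\cdot v\le G(t,0,v)$ for $|v|\le r$. This implies (2.2) with the radius $\gamma'r$.

### 6.4. Covariance of the limit

We verify condition (d) of §5.2. For each $j$ choose $\sigma_j\le1/j$ such that $\Delta\le1/j$ and $\|p^{\sigma_j}-p_j\|_\infty\le1/j$. Write $\hat x_j,\hat p_j,h_j$ for the corresponding $x^\sigma,p^\sigma,h$. Then $\hat x_j\to0$ in $W^{1,1}$ and $\hat p_j\to p$ uniformly.

Consider the probability measure $P_j=\omega_{\sigma_j}(\zeta)\,dt\,d\zeta$, and put $z=\hat x_j(t)+\zeta$. Let $y(t,z)$ be a maximizer of $\Gamma(t,z,\cdot)$ of least norm. Then $\int|y|\,dP_j\le\Delta$, and therefore

$$\int\big(|\dot x_j|+|y|+\kappa|z|\big)\,dP_j\to0.$$

Fix $Z,e,\delta,J$. Since $r>0$, there are sets $A_j$ with $P_j(A_j)\to0$ outside which all of the following hold:

- $(t,z)\notin Z$, and $h_j(t,\cdot)$ is differentiable at $z$;
- $|y|<r(t)\le R(t)$;
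- $2|\dot x_j+y|+\kappa|z|<\min\{\delta,\gamma'\}\,r(t)$.

For large $j$, (6.7) and (N) show that $-\nabla_zh_j(t,z)\in W_\delta(t,z)$ outside $A_j$. Hence, by (6.6),

$$\int\!\!\int_J\hat a_\delta(t,\hat x_j(t)+\zeta)\,dP_j\ \ge\ (\hat p_j(t_1)-\hat p_j(t_0))\cdot e-\int_{A_j}(\kappa+1/\delta)\,dP_j.$$

The last term tends to zero, because the $t$-marginal of $P_j$ is Lebesgue measure. For some $\zeta_j\in\sigma_jB$, the integral over $J$ along $\hat x_j+\zeta_j$ is at least its average over $\zeta$. Since $\|\hat x_j+\zeta_j\|_{1,1}\to0$, condition (d) follows. By §§5.3 and 5.4, $p$ is a covariant adjoint arc.

It remains to enlarge the radius. By Corollary 1, the pairs $(\lambda,p)$ with $\lambda\geq0$, $\lambda+\|p\|_\infty=1$, $p$ covariant and (2.1) satisfied form a compact set. The subsets defined by (2.2) with the radii $\gamma'r_i$ are closed. By what we have proved, they have the finite intersection property. Any common point satisfies all the conclusions of the theorem. ∎

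## 7. Applications and examples

### 7.1. Charts and frames. Proof of Theorem 4(b), (c)

Let $n=1$, and let $p$ satisfy (1.2) in every chart. If $p\equiv0$, then (d) holds by §5.2. Otherwise $p$ vanishes nowhere. Given $e=\pm1$ and $u$ of class $\Lambda$ with $u(t,0)=0$, consider the chart

$$\varphi(t,x)=x-\frac e{p(t)}\int_0^xu(t,\xi)\,d\xi.$$

For it $\partial_es=-u$, so (3.4) is (3.2). This is all that was used to derive (d). Part (b) follows.

We turn to (c). Choose unit vectors $e_j\in\mathbb R^2$, $j\ge3$, so that each element of a countable dense subset of the circle occurs infinitely often. Let $\beta:\mathbb R^2\to[0,1]$ be smooth, supported in $\{1<|x|<2\}$, and equal to $1$ on $B((3/2,0),1/4)$. Put

$$\theta_j=2^{-j},\qquad d_j=8^{-j},\qquad\eta_j=32^{-j}.$$

Let $b_j$ be a smooth $1$-periodic function with values in $[0,1]$, equal to $1$ on $[-\theta_j,\theta_j]$, with mean value at most $4\theta_j$ and $|b_j'|\le2/\theta_j$. Define

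$$\chi_j(t,x)=\beta(2^jx)\,b_j\Big(\frac{e_j^\perp\cdot x-t}{d_j}\Big),\qquad g(t,x)=\sum_j\eta_j\,\chi_j(t,x)\sin\frac{e_j\cdot x}{\eta_j}.$$

The terms have disjoint supports and $|\nabla\chi_j|=O(16^j)$. So $g$ is Lipschitz in $(t,x)$, $g(t,0)=0$, and on the $j$th annulus

$$g_x=\chi_j\cos(e_j\cdot x/\eta_j)\,e_j+O(2^{-j}).$$

Let $F=\{(0,g)\}$ and $x_*=0$. For small $x\neq0$ we have $a_\delta=-p_2\,\partial_eg+O(\delta)$.

*Every covariant adjoint arc is constant.* We may assume that $p$ vanishes nowhere. Let $B_j$ be a periodic primitive of $b_j$ minus its mean, with $|B_j|\le1$. Put

$$U(t,x)=\sum_j\beta(2^jx)\,d_j\,B_j\Big(\frac{e_j^\perp\cdot x-t}{d_j}\Big).$$

This function is Lipschitz and vanishes at $x=0$. On the $j$th annulus $U_t=-\chi_j+O(2^{-j})$. Inequality (3.2) with $u=|p_2|U$ gives $\dot p\cdot e\le0$ for every unit vector $e$. Hence $\dot p=0$.

*The arc $p(t)=(-t,-1)$ satisfies (1.2) in every chart.* Fix a chart and a vector $e$ from the dense set. With $s$ as in (3.4), put $\phi=\partial_es$ and

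$$\alpha(t)=\operatorname*{ess\,sup}_{|x|<\delta}(\partial_eg-\phi_t).$$

It is enough to show that $\alpha\ge1$ a.e., for each small $\delta$. For $0<|x|<\delta$ and $t<t'$ we have

$$\phi(t',x)-\phi(t,x)\ge\int_t^{t'}(\partial_eg-\alpha)\,d\tau,\tag{7.1}$$

first for almost all $x$, and then for all $x$ by continuity.

Take a large $j$ with $e_j=e$, and write $x=\xi e+\zeta e^\perp$. Let $Q$ be the square with center $2^{-j}(3/2,0)$ and side $\ell=2^{-j}/4$, with sides parallel to $e$ and $e^\perp$. Let $t'-t\le\theta_jd_j$.

At the points of $Q$ with $\zeta\in t+d_j\mathbb Z$ and $\xi\in2\pi\eta_j\mathbb Z$, we have $\partial_eg=1$ throughout $[t,t']$. Since $\phi$ is Lipschitz in $x$, (7.1) gives

$$\phi(t',x)-\phi(t,x)\ge\int_t^{t'}(1-\alpha)\,d\tau-O(\eta_j)\tag{7.2}$$

on all the segments $Q\cap\{\zeta\in t+d_j\mathbb Z\}$.

We now use the fact that $\phi$ is a derivative. Its average over such a segment is

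$$\bar\phi(t,\zeta)=\ell^{-1}\big(s(t,\xi_0+\ell,\zeta)-s(t,\xi_0,\zeta)\big),$$

where $[\xi_0,\xi_0+\ell]$ is the range of $\xi$ in $Q$. Since $s_x$ is Lipschitz in $x$, the derivative $\partial_\zeta\bar\phi$ is Lipschitz in $\zeta$ with constant $O(2^j)$. Linear interpolation between two neighboring segments therefore has error $O(2^jd_j^2)=O(32^{-j})$. At the central value $\zeta_0$, (7.2) yields

$$\bar\phi(t',\zeta_0)-\bar\phi(t,\zeta_0)\ge\int_t^{t'}(1-\alpha)\,d\tau-O(32^{-j}).$$

Any interval $[t_0,t_1]$ can be divided into $O(16^j)$ steps of length at most $\theta_jd_j$. Also $\bar\phi=O(2^{-j})$, because $\phi(t,0)=0$. Summing over the steps, we obtain

$$\int_{t_0}^{t_1}(1-\alpha)\,d\tau\le O(2^{-j}).$$

Letting $j\to\infty$, we conclude that $\alpha\ge1$ a.e. Since $|\dot p|=1$, (3.4) holds.

Finally take $S=\mathbb R^4$ and the cost $x_1(1)+x_2(1)-x_2(0)$. Condition (2.1) reads

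$$p(0)=\lambda(0,-1),\qquad p(1)=\lambda(-1,-1).$$

The arc $(-t,-1)$ satisfies it with $\lambda=1$, and (1.3) is trivial. Both conditions are preserved by charts. A constant arc satisfies (2.1) only if $\lambda=0$ and $p=0$. This proves (c). By Theorem 3, $x_*$ is not a local minimum. ∎

### 7.2. The Pontryagin maximum principle

We now allow an arbitrary $x_*$, and write $[f,X]=X_xf-f_xX$.

**Theorem 5.** *Assume (H₁). Let $\mathcal F$ be a decomposable family of Carathéodory vector fields on a tube about $x_*$, each with a summable Lipschitz constant in $x$. Let $x_*$, with field $f_*$, be a $W^{1,1}$-local minimum of (P) over the trajectories of $\mathcal F$. Then there is a nonzero pair $(\lambda,p)$, $\lambda\geq0$, satisfying (2.1), such that $p\cdot f(t,x_*)\le p\cdot f_*(t,x_*)$ a.e. for each $f\in\mathcal F$, and for every field $X$*

$$\frac d{dt}\big(p\cdot X(t,x_*)\big)\le\operatorname*{ess\,lim\,sup}_{x\to x_*(t)}\ p(t)\cdot\big(X_t+[f_*,X]\big)(t,x)\quad\text{a.e.}\tag{7.3}$$

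*Proof.* We use the reduction of [5, §7.1]. Given $f_1,\dots,f_N\in\mathcal F$ and $\eta>0$, let $F(t,x)$ consist of $f_*(t,x)$ and of those $f_i(t,x)$ for which $|f_i(t,x_*(t))-\dot x_*(t)|>\eta$. This map satisfies (H₂) and (H₄). Its trajectories are trajectories of $\mathcal F$, so Theorem 3 applies.

Near $(x_*(t),\dot x_*(t))$ the graph of $F(t,\cdot)$ coincides with that of $f_*(t,\cdot)$. Hence, for a.e. $x$, the normals satisfy $w=-(f_*)_x^Tq$, and (2.3) becomes (7.3). By Corollary 1 for the map $\{f_*\}$ and the finite intersection property, one normalized pair serves for all finite subfamilies and all $\eta$. ∎

Consider, for instance, the system $\dot x=f(x)+ug(x)$, $|u|\le1$, with Lipschitz $f$ and $g$. Taking $X=\pm g$ and using $[g,g]=0$, we find that the switching function satisfies

$$\frac d{dt}\big(p\cdot g(x_*)\big)\in p\cdot[f,g]_{\rm set}(x_*)\quad\text{a.e.},$$

where $[f,g]_{\rm set}$ is the bracket of [13]. For interior controls this gives $0\in p\cdot[f,g]_{\rm set}$, a condition obtained in [2] with a transversality condition of a different type. Here the control is arbitrary.

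As a consequence, suppose that $n=2$, that $\det(g,[f,g])\ge c>0$ a.e. near the optimal trajectory, and that (2.1) excludes $p\equiv0$. At a zero of the switching function, the form $p\cdot\xi$ is a nonzero multiple of $\det(g,\xi)$. So the switching function is strictly monotone near each of its zeros. The optimal control is therefore bang-bang with finitely many switchings.

### 7.3. Example: a circle as a geodesic of the plane

The construction of Section 4 also answers the question in [9, Remark 3.1]. A curve is a *Filippov geodesic* if its acceleration belongs a.e. to the essential closed convex hull of the values $-\Gamma_x(v,v)$ near its position and velocity, where $\Gamma$ denotes the Christoffel symbols.

Write the Euclidean metric near the unit circle as $(1+\rho)^2d\theta^2+d\rho^2$. Let $b$ be smooth and supported in $(1,2)$, with $b(3/2)=1$. Put

$$\tilde\rho=\rho+\psi(\theta,\rho),\qquad\psi=\sum_{j\ge1}4^{-j}b(2^j\rho)\sin(2^j\theta).$$

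Near the circle, $(\theta,\tilde\rho)$ are $C^{1,1}$ coordinates, smooth for $\rho\neq0$, and the metric is Lipschitz in them.

At a point with $\rho\ne0$, the straight line with velocity $(\dot\theta,\dot\rho)=(1,0)$ has

$$\ddot\theta=0,\qquad\ddot{\tilde\rho}=(1+\rho)(1+\psi_\rho)+\psi_{\theta\theta}.$$

Every point of the circle is a limit of points with $2^j\rho=3/2$ and $\sin2^j\theta=1$. At these points $\psi_{\theta\theta}=-1$ and $\psi_\rho\to0$, so the acceleration tends to zero. The Christoffel symbols are continuous at these points, so removing null sets does not affect the conclusion.

Thus the circle $t\mapsto(t,0)$ is a Filippov geodesic in the coordinates $(\theta,\tilde\rho)$. Adding a time coordinate gives a timelike helix in Minkowski space with the same property. Filippov geodesics are therefore not invariant under $C^{1,1}$ changes of coordinates.
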